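\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\bm{1}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Kcal}{\mathcal{K}}

\title{Local Stability of Monotone Systems via Max-separable
Lyapunov Functions:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Feyzmahdavian, Besselink and Johansson on locally Lipschitz monotone systems on the positive orthant. The theorem states that local asymptotic stability of the origin is equivalent to the existence of a max-separable Lyapunov function on a box, to the existence of an increasing path on which the vector field is negative, and to D-stability. The last property refers to scalings that leave the vector field continuous; an example shows that some such regularity is needed. The same argument proves their second theorem: if the vector field is order-preserving in the delayed state, stability survives every continuous delay with $t-\tau(t)\to\infty$. The proof consists of three calculus lemmas and uses no fixed point, Lyapunov or Razumikhin theorem. It also shows that the components of the Lyapunov function can be chosen convex and continuously differentiable up to the origin.
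\end{abstract}

\section{Introduction}

In a monotone system, two solutions that start in order remain in order. Systems of this kind model reaction networks and interacting populations, and they serve as comparison systems for large interconnections. We refer to~\cite{Smith} for the general theory.

For monotone \emph{linear} systems $\dot x=Ax$, one vector settles the stability question. The origin is asymptotically stable exactly when $Av<0$ for some $v>0$. Such a vector yields the Lyapunov function $\max_i x_i/v_i$. It also shows that stability survives positive diagonal scalings of $A$ (D-stability) and delays in the nonnegative couplings; see~\cite{Farina} and~\cite[Section~II]{FBJ}.

For monotone \emph{nonlinear} systems, Rantzer, R\"uffer, Dirr and Ito~\cite{RRD,DIRR} constructed max-separable Lyapunov functions on compact sets. Devane and Lestas~\cite{DL} proved that local asymptotic stability is insensitive to bounded delays for continuously differentiable systems with an additive delayed term. Feyzmahdavian, Besselink and Johansson~\cite{FBJ} then obtained a local counterpart of the whole linear picture, for locally Lipschitz vector fields and possibly unbounded delays. The later constructions of Lyapunov functions in~\cite{Coogan,SM} assume contractivity or a hyperbolic equilibrium, and we know of no other proof of the complete equivalence.

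The proof in~\cite{FBJ} rests on several outside results. A vector $v>0$ with $f(v)<0$ is obtained from~\cite{RKW}; the standard argument for this step uses the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma, an equivalent of Brouwer's fixed point theorem. Invariance of the set $\{f<0\}$ is taken from~\cite{Smith}, and the decay of the Lyapunov function from~\cite{DIRR}. D-stability is deduced from Lyapunov's theorem for nonsmooth functions. Delays require a separate argument, in which a gain function is constructed for the Razumikhin theorem of~\cite{Driver}.

This paper proves both theorems of~\cite{FBJ} without these results. From the theory of differential equations we use only the basic facts on existence and continuation of solutions. There are three steps.

First, we write down a vector with $f(v)<0$. It is the componentwise minimum of a finite piece of a trajectory, lifted by a small exponential term. This replaces the topological argument by the first-derivative test.

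Second, we observe that $e^{Lt}f(x(t,v))$ is nonincreasing in $t$, where $L$ is a Lipschitz constant. This one fact shows that the trajectory from $v$ decreases strictly and that the associated Lyapunov function has convex, continuously differentiable components. In particular, it gives differentiability at zero, which the theorem asserts but the construction in~\cite{FBJ} does not always provide.

Third, we show that solutions converge to the origin whenever the vector field points strictly inwards on the upper faces of a continuous family of boxes shrinking to the origin. This condition involves only signs, so it is unaffected by scalings and by delays. One lemma therefore covers stability, D-stability and delay-independent stability.

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:stab} and~\ref{sec:delay} state the two theorems and identify the earlier ideas that we use. Section~\ref{sec:appl} treats regions of attraction, and Section~\ref{sec:concl} concludes. The Appendix contains the complete proofs of the theorems.

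\emph{Notation.} Let $\R_+=[0,\infty)$ and $\Ical_n=\{1,\dots,n\}$. Between vectors, both $\le$ and $<$ are required to hold in every component, and $[0,v]=\{x\mid 0\le x\le v\}$ is called a box. We write $e_i$ for the $i$th unit vector and $\ones=e_1+\dots+e_n$. Lipschitz constants refer to the maximum norm. A scalar function on $[0,a]$ or $\R_+$ that vanishes at zero is of class $\Kcal$ if it is continuous and strictly increasing, and positive definite if it is positive elsewhere. Derivatives at endpoints are one-sided.

\section{Problem Statement and Preliminaries}
\label{sec:prelim}

Throughout, $f:\R^n_+\to\R^n$ is locally Lipschitz with $f(0)=0$, and $x(t,x_0)$ is the solution in $\R^n_+$ of
\begin{equation}
\dot x=f(x),\qquad x(0)=x_0.
\label{sys}
\end{equation}

\subsection{Preliminaries on Monotone Systems}

\begin{definition}
System~\eqref{sys} is monotone if $x(t,x_0')\le x(t,x_0)$ for $t\ge0$ whenever $0\le x_0'\le x_0$.
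\end{definition}

\begin{proposition}[Kamke condition, {\cite[Section~3.1]{Smith}}]
\label{prop:kamke}
System~\eqref{sys} is monotone exactly when, for $x,x'\in\R^n_+$ and $i\in\Ical_n$,
\begin{equation}
x'\le x,\quad x_i'=x_i\quad\Longrightarrow\quad f_i(x')\le f_i(x).
\label{kamke}
\end{equation}
\end{proposition}

Our proofs use monotonicity only through~\eqref{kamke}, which follows from the definition by differentiating $x_i(t,x)-x_i(t,x')\ge0$ at $t=0$. Taking $x'=0$ shows that $f_i(x)\ge0$ when $x_i=0$.

\begin{definition}
\label{def:stab}
The origin is asymptotically stable if for every $\varepsilon>0$ there is a $\delta>0$ such that every solution with $0\le x(0)<\delta\ones$ extends to all $t\ge0$, satisfies $0\le x(t)<\varepsilon\ones$, and tends to zero.
\end{definition}

This definition also applies to equations whose solutions are not unique.

\subsection{Preliminaries on Max-separable Lyapunov Functions}

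Given $v>0$ and differentiable functions $V_i:[0,v_i]\to\R_+$, put
\begin{equation}
V(x)=\max_{i\in\Ical_n}V_i(x_i),\qquad
D^+V(x)=\limsup_{h\to0^+}\frac{V(x+hf(x))-V(x)}{h}
\label{V}
\end{equation}
for $x\in[0,v]$. To make the quotient meaningful on the boundary, we continue each $V_i$ along its tangent lines at the endpoints. The continuation plays no role when $f(v)\le0$, since~\eqref{kamke} then keeps $x+hf(x)$ in $[0,v]$ for small $h>0$.

For small $h$, only the indices in $\Jcal(x)=\{j\mid V_j(x_j)=V(x)\}$ can attain the maximum in $V(x+hf(x))$. Expanding these terms to first order gives
\begin{equation}
D^+V(x)=\max_{j\in\Jcal(x)}V_j'(x_j)f_j(x).
\label{dini}
\end{equation}

\subsection{Main Goals}

We aim to derive directly from~\eqref{kamke} $(i)$ the characterizations of asymptotic stability in~\cite[Theorem~1]{FBJ}, and $(ii)$ the insensitivity to delays in~\cite[Theorem~2]{FBJ}.

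\section{Stability of Monotone Nonlinear Systems}
\label{sec:stab}

The notion of D-stability in~\cite{FBJ} uses the following maps in place of positive diagonal matrices.

\begin{definition}
A scaling is a map $\psi:\R^n_+\times\R^n\to\R^n$ with components $\psi_i(x_i,y_i)$ such that $\psi_i(x_i,0)=0$ for $x_i\ge0$, and $\psi_i(x_i,\cdot)$ is strictly increasing for $x_i>0$.
\end{definition}

\begin{theorem}
\label{thm:main}
For a monotone system~\eqref{sys}, statements 1)--4) below are equivalent.
\begin{enumerate}
\item The origin is an asymptotically stable equilibrium of~\eqref{sys}.
\item There are $v>0$, differentiable functions $V_i:[0,v_i]\to\R_+$, class $\Kcal$ functions $\nu_1,\nu_2$ and a positive definite function $\mu$ such that, with $V$ as in~\eqref{V},
\begin{equation}
\nu_1(x_i)\le V_i(x_i)\le\nu_2(x_i),\qquad D^+V(x)\le-\mu(V(x))
\label{lyap}
\end{equation}
for all $x\in[0,v]$ and $i\in\Ical_n$.
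\item There are $\bar s>0$ and maps $\rho,\alpha:[0,\bar s]\to\R^n_+$ with
\begin{equation}
f(\rho(s))\le-\alpha(s),\qquad s\in[0,\bar s],
\label{path}
\end{equation}
where each $\alpha_i$ is positive definite, each $\rho_i$ is of class $\Kcal$, and each $\rho_i^{-1}$ is differentiable on $[0,\rho_i(\bar s)]$ with positive derivative on $(0,\rho_i(\bar s)]$.
\item The origin is asymptotically stable for
\begin{equation}
\dot x=\psi(x,f(x))
\label{scaled}
\end{equation}
for every scaling $\psi$ such that the right-hand side is continuous in $x$.
\end{enumerate}
When they hold, the $V_i$ in 2) can be chosen convex and continuously differentiable on $[0,v_i]$, with $\mu$ linear.
\end{theorem}

\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

\begin{remark}
As printed in~\cite{FBJ}, statement 4) carries no regularity hypothesis, although the proof there refers to Lipschitz continuous $\psi$. Our formulation includes all continuous $\psi$. With no hypothesis at all, the implication $1)\Rightarrow4)$ would be false. Take $n=1$, $f(x)=-x$ and $S=\{0\}\cup\{1/k\mid k=1,2,\dots\}$. Let $d=1$ on $S$ and $d(x)=\operatorname{dist}(x,S)$ elsewhere. Then $\psi(x,y)=d(x)y$ is a scaling. A solution of~\eqref{scaled} starting in $(\frac1{k+1},\frac1k)$ follows the locally Lipschitz equation $\dot x=-x\operatorname{dist}(x,S)$, and so stays above its equilibrium $\frac1{k+1}$.
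\end{remark}

The Lyapunov function in our proof is defined by $V_i(x_i(t,v))=e^{-Lt}$, where $L$ is a Lipschitz constant of $f$ on $[0,v]$. The next example shows why the rate matters.

\begin{example}
Let $f(x)=-2x$ and $v=1$, so that $x(t,v)=e^{-2t}$. The rule $V(x(t,v))=e^{-t}$ used in~\cite{FBJ} gives $V(x)=\sqrt{x}$, which is not differentiable at zero. With any Lipschitz constant $L\ge2$ as the rate, we obtain $V(x)=x^{L/2}$, which is convex and continuously differentiable on $[0,1]$.
\end{example}

\begin{remark}
The closest precursor of our construction of $v$ (Lemma~\ref{lem:point}) is due to Devane and Lestas. The point $\zeta$ in~\cite[Lemma~1]{DL} is, in different notation, the componentwise minimum of a piece of trajectory. They prove the weak inequality $f(\zeta)\le0$ through the invariance of a sublevel set of a possibly discontinuous Lyapunov function. Maxima of iterates play a similar role for max-preserving maps in~\cite{KJ}. We need a strict inequality, and we obtain it directly by combining two classical devices from differential inequalities (see~\cite{Walter}): an exponential perturbation makes a supersolution strict, and minima of supersolutions are supersolutions. For the KKM argument, see~\cite[Lemma~III.1]{BM} and~\cite[Section~2]{RW}. That argument needs only continuity of $f$ and also prescribes the norm of $v$, but neither feature is required here.
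\end{remark}

\begin{remark}
Defining $V_i$ by the time at which one trajectory reaches the level $x_i$ is the idea of~\cite{RRD,DIRR}, and it is applied to a decreasing trajectory in~\cite{FBJ}. Lemma~\ref{lem:lyap} adds the choice of rate and the resulting convexity, using the standard fact that $f(x)+Lx$ is order-preserving. Our step $2)\Rightarrow3)$ is a shortened form of the one in~\cite{FBJ}.
\end{remark}

\section{Stability of Monotone Systems with Delays}
\label{sec:delay}

Let $g:\R^n_+\times\R^n_+\to\R^n$ be locally Lipschitz with $g(0,0)=0$. We turn to
\begin{equation}
\dot x(t)=g\bigl(x(t),x(t-\tau(t))\bigr),\qquad t\ge0,
\label{delayed}
\end{equation}
under the same two assumptions as in~\cite{FBJ}.

\begin{assumption}
\label{as:tau}
The function $\tau:\R_+\to\R_+$ is continuous, and $t-\tau(t)\to\infty$ as $t\to\infty$.
\end{assumption}

\begin{assumption}
\label{as:g}
For every $y$, the map $g(\cdot,y)$ satisfies~\eqref{kamke}. For every $x$, we have $g(x,y')\le g(x,y)$ whenever $y'\le y$.
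\end{assumption}

The delay may be unbounded, but $\tau_{\max}=\sup_{t\ge0}(\tau(t)-t)$ is finite. An initial condition is a continuous function $\varphi:[-\tau_{\max},0]\to\R^n_+$, and Definition~\ref{def:stab} is read with $0\le\varphi<\delta\ones$ on this interval. By Assumption~\ref{as:g}, the delay-free vector field $f(x)=g(x,x)$ satisfies~\eqref{kamke}, so Theorem~\ref{thm:main} applies to it.

\begin{theorem}
\label{thm:delay}
If Assumption~\ref{as:g} holds, these two statements are equivalent.
\begin{enumerate}
\item For every delay as in Assumption~\ref{as:tau}, the origin is asymptotically stable for~\eqref{delayed}.
\item The vector field $f(x)=g(x,x)$ satisfies one, and hence all, of the statements in Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\begin{remark}
Both this theorem and D-stability are instances of Lemma~\ref{lem:trap}. The first half of that lemma is the usual first-exit argument, which also appears in~\cite[Appendix~B]{FBJ}. The second half takes the place of the Razumikhin analysis. It is the fluctuation method of Hirsch, Hanisch and Gabriel~\cite{HHG}, and we prove the one-sided version that we need.
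\end{remark}

\section{Applications of the Main Results}
\label{sec:appl}

The proof retains the estimates T1--T3 of the region of attraction given in~\cite{FBJ}. They remain valid when a scaling and a delay act together.

\begin{corollary}
Let Assumptions~\ref{as:tau} and~\ref{as:g} hold, let $f(x)=g(x,x)$, and let $\psi$ be a continuous scaling. Suppose that $w$ is given in one of the following ways:
\begin{itemize}
\item[T1.] $w_i=V_i^{-1}(\min_jV_j(v_j))$, with $V$ as in statement 2) of Theorem~\ref{thm:main};
\item[T2.] $w=\rho(\bar s)$, with $\rho$ as in statement 3);
\item[T3.] $w>0$, $f(w)<0$, and the solution $x(t,w)$ of~\eqref{sys} tends to zero.
\end{itemize}
Then the origin is asymptotically stable for
\[
\dot x(t)=\psi\bigl(x(t),g(x(t),x(t-\tau(t)))\bigr),
\]
and it attracts every solution with $0\le\varphi\le w$.
\end{corollary}

\begin{IEEEproof}
Lemma~\ref{lem:lyap} with $v=w$ reduces T3 to T1, and the step $2)\Rightarrow3)$ in Appendix~A reduces T1 to T2. In case T2, Appendix~B shows that $g$ satisfies the sign conditions~\eqref{inward} and~\eqref{faces}. So does $G(x,y)=\psi(x,g(x,y))$, because $\psi_i(x_i,\cdot)$ preserves signs for $x_i>0$ and, by continuity, preserves nonnegativity for $x_i=0$. Now apply Lemma~\ref{lem:trap}.
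\end{IEEEproof}

\section{Conclusions}
\label{sec:concl}

We have proved the local stability equivalences of~\cite{FBJ} for locally Lipschitz monotone systems by elementary means. A minimum along one trajectory gives a point where the vector field is negative. The trajectory from that point gives a convex max-separable Lyapunov function. The signs of the vector field on its level sets then give stability under continuous scalings and under the delays of Section~\ref{sec:delay}.

\appendix

Both theorems follow from three lemmas. The first produces a point where the vector field is negative.

\begin{lemma}
\label{lem:point}
Let $f$ satisfy~\eqref{kamke}, and suppose that $x(T,u)<u$ for some $u>0$ and $T>0$. Then there is a vector $v$ with $0<v<u$ and $f(v)<0$.
\end{lemma}

\begin{IEEEproof}
Let $L>0$ be a Lipschitz constant of $f$ on a box containing $x(t,u)+\ones$ for all $t\in[0,T]$. Put
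\[
z(t)=x(t,u)+\varepsilon e^{2Lt}\ones,\qquad t\in[0,T],
\]
with $\varepsilon>0$ so small that $\varepsilon e^{2LT}\le1$ and $z(T)<u$. Then
\[
f(z(t))\le f(x(t,u))+L\varepsilon e^{2Lt}\ones<\dot z(t).
\]
Let $v_i$ be the minimum of $z_i$ on $[0,T]$, attained at $t_i$. We have $0<v\le z(T)<u<z(0)$. Hence $t_i>0$, and therefore $\dot z_i(t_i)\le0$. Since $v\le z(t_i)$ with equality in component $i$, condition~\eqref{kamke} gives
\[
f_i(v)\le f_i(z(t_i))<\dot z_i(t_i)\le0
\]
for every $i\in\Ical_n$.
\end{IEEEproof}

The second lemma turns such a point into a Lyapunov function.

\begin{lemma}
\label{lem:lyap}
Let $f$ satisfy~\eqref{kamke}. Suppose that $v>0$, $f(v)<0$, and $\omega(t)=x(t,v)\to0$ as $t\to\infty$. Let $L>0$ be a Lipschitz constant of $f$ on $[0,v]$. Then
\begin{equation}
V_i(\omega_i(t))=e^{-Lt},\qquad V_i(0)=0
\label{defV}
\end{equation}
defines strictly increasing, convex, continuously differentiable functions on $[0,v_i]$, and $D^+V\le-LV$ on $[0,v]$.
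\end{lemma}

\begin{IEEEproof}
The map $x\mapsto f(x)+Lx$ is order-preserving on $[0,v]$. Indeed, if $x'\le x$, then~\eqref{kamke} and the Lipschitz bound give
\[
f_i(x')\le f_i\bigl(x-(x_i-x_i')e_i\bigr)\le f_i(x)+L(x_i-x_i').
\]
Let $y=\dot\omega=f(\omega)$, a locally Lipschitz function of $t$, and let $[0,t^*)$ be the largest interval starting at zero on which $y<0$. There $\omega$ decreases, so $y+L\omega=f(\omega)+L\omega$ is nonincreasing. Thus $\dot y+Ly\le0$ almost everywhere, that is,
\begin{equation}
e^{Lt}y(t)\ \text{ is nonincreasing on }[0,t^*).
\label{key}
\end{equation}
If $t^*$ were finite, we would get $y(t^*)\le e^{-Lt^*}f(v)<0$, contradicting maximality. Hence $t^*=\infty$.

Each $\omega_i$ therefore maps $\R_+$ onto $(0,v_i]$ with negative derivative. So~\eqref{defV} defines a function of class $\Kcal$ that is continuously differentiable on $(0,v_i]$, with
\begin{equation}
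V_i'(\omega_i(t))=\frac{L}{-e^{Lt}y_i(t)}>0.
\label{dV}
\end{equation}
By~\eqref{key}, this expression is nonincreasing in $t$, so $V_i'$ is nondecreasing on $(0,v_i]$. Thus $V_i$ is convex, and $V_i'$ has a finite limit at zero. By the mean value theorem, that limit is $V_i'(0)$.

Finally, let $x\in[0,v]$ be nonzero, and write $V(x)=e^{-Lt}$ with $t\ge0$. Then $x\le\omega(t)$, with equality in each component $j\in\Jcal(x)$. For these $j$, \eqref{kamke} and~\eqref{dV} yield
\[
V_j'(x_j)f_j(x)\le V_j'(\omega_j(t))\,y_j(t)=-LV(x).
\]
By~\eqref{dini}, $D^+V(x)\le-LV(x)$. At $x=0$ both sides vanish.
\end{IEEEproof}

The third lemma concerns the equation
\begin{equation}
\dot x(t)=G\bigl(x(t),x(t-\tau(t))\bigr)
\label{general}
\end{equation}
with initial condition $\varphi$. Here $\tau$ satisfies Assumption~\ref{as:tau}, which allows $\tau\equiv0$. The map $G:\R^n_+\times\R^n_+\to\R^n$ is continuous, $G(0,0)=0$, and
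\begin{equation}
G_i(x,y)\ge0\quad\text{whenever }x_i=0.
\label{inward}
\end{equation}
Condition~\eqref{inward} serves only to provide solutions in $\R^n_+$. Extend $G$ by evaluating it at the positive parts of its arguments. Since the right-hand side is continuous, solutions exist locally and can be continued as long as they remain bounded~\cite[Chapter~2]{Hale}. By~\eqref{inward}, no component can decrease while it is negative, so all solutions stay nonnegative.

\begin{lemma}
\label{lem:trap}
Let $\rho:[0,\bar s]\to\R^n_+$, $\bar s>0$, have components of class $\Kcal$. Suppose that for all $s\in(0,\bar s]$ and $i\in\Ical_n$,
\begin{equation}
x,y\in[0,\rho(s)],\quad x_i=\rho_i(s)\quad\Longrightarrow\quad G_i(x,y)<0.
\label{faces}
\end{equation}
If $s\in(0,\bar s]$ and $0\le\varphi\le\rho(s)$, then every solution of~\eqref{general} stays in $[0,\rho(s)]$ and tends to zero. In particular, the origin is asymptotically stable.
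\end{lemma}

\begin{IEEEproof}
Suppose that a solution leaves $[0,\rho(s)]$, and let $t^*\ge0$ be the infimum of the times at which it is outside. Both $x(t^*)$ and $x(t^*-\tau(t^*))$ lie in the box. For each $i$, either $x_i(t^*)<\rho_i(s)$, or $\dot x_i(t^*)<0$ by~\eqref{faces}. So the solution stays in the box for some time after $t^*$, a contradiction. It is therefore bounded and extends to all $t\ge0$.

Let $\ell_j=\limsup_{t\to\infty}x_j(t)$ and $\sigma=\max_j\rho_j^{-1}(\ell_j)$. Then $\ell\le\rho(\sigma)$, and $\ell_i=\rho_i(\sigma)$ for some $i$. For every integer $k\ge1$ there is a time $t_k\ge k$ with
\[
x_i(t_k)\ge\ell_i-1/k\quad\text{and}\quad\dot x_i(t_k)\ge-1/k.
\]
Otherwise, after time $k$, the function $x_i$ would decrease at rate at least $1/k$ whenever $x_i\ge\ell_i-1/k$. It would then eventually stay below that level, contrary to the definition of $\ell_i$.

Along a subsequence, $x(t_k)\to p$ and $x(t_k-\tau(t_k))\to q$. Both sequences of times tend to infinity, so $p,q\in[0,\ell]\subseteq[0,\rho(\sigma)]$ and $p_i=\ell_i=\rho_i(\sigma)$. By continuity, $G_i(p,q)=\lim\dot x_i(t_k)\ge0$. In view of~\eqref{faces}, this forces $\sigma=0$. Hence $x(t)\to0$.

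For the last assertion, given $\varepsilon>0$, choose $s>0$ with $\rho(s)<\varepsilon\ones$ and take $\delta=\min_i\rho_i(s)$.
\end{IEEEproof}

\subsection*{A.~Proof of Theorem~\ref{thm:main}}

We prove the single cycle $1)\Rightarrow2)\Rightarrow3)\Rightarrow4)\Rightarrow1)$.

$1)\Rightarrow2)$: Choose $u>0$ such that all solutions starting in $[0,u]$ tend to zero. Then $x(T,u)<u$ for large $T$, and Lemma~\ref{lem:point} gives $0<v<u$ with $f(v)<0$. Since $x(t,v)\to0$, Lemma~\ref{lem:lyap} applies. It gives~\eqref{lyap} with $\mu(s)=Ls$, $\nu_1=\min_iV_i$ and $\nu_2=\max_iV_i$, where the $V_i$ are continued as in Section~\ref{sec:prelim}. This also proves the final assertion of the theorem.

$2)\Rightarrow3)$: The bounds in~\eqref{lyap} make each $V_i$ positive definite. For $r\in(0,v_i]$ we thus have $\Jcal(re_i)=\{i\}$, so~\eqref{dini} and~\eqref{lyap} give $V_i'(r)f_i(re_i)<0$. In particular, $V_i'(r)\ne0$. By Rolle's theorem, $V_i$ is injective. As $V_i(0)<V_i(v_i)$, it is strictly increasing, and $V_i'>0$ on $(0,v_i]$.

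Put $\bar s=\min_iV_i(v_i)$ and $\rho_i=V_i^{-1}$ on $[0,\bar s]$. For $s>0$ we have $\Jcal(\rho(s))=\Ical_n$, so
\[
V_i'(\rho_i(s))f_i(\rho(s))\le-\mu(s)<0,\qquad i\in\Ical_n.
\]
Hence $f(\rho(s))<0$, and 3) holds with $\alpha=-f\circ\rho$.

$3)\Rightarrow4)$: Apply Lemma~\ref{lem:trap} with $\tau\equiv0$ and $G(x,y)=\psi(x,f(x))$. If $x\in[0,\rho(s)]$ and $x_i=\rho_i(s)>0$, then $f_i(x)\le f_i(\rho(s))<0$ by~\eqref{kamke} and~\eqref{path}. Hence $\psi_i(x_i,f_i(x))<\psi_i(x_i,0)=0$, which is~\eqref{faces}.

To check~\eqref{inward}, let $x_i=0$, so that $f_i(x)\ge0$. If $f_i(x)=0$, then $G_i(x,y)=0$. If $f_i(x)>0$, then $G_i(x+re_i,y)>0$ for small $r>0$, and $G_i(x,y)\ge0$ by continuity.

$4)\Rightarrow1)$: Take $\psi(x,y)=y$.\hfill$\blacksquare$

\subsection*{B.~Proof of Theorem~\ref{thm:delay}}

$1)\Rightarrow2)$: Take $\tau\equiv0$.

$2)\Rightarrow1)$: Let $\rho$ be as in statement 3) of Theorem~\ref{thm:main}, and apply Lemma~\ref{lem:trap} with $G=g$. Both sign conditions follow from Assumption~\ref{as:g}. If $x_i=0$, then $g_i(x,y)\ge g_i(0,y)\ge g_i(0,0)=0$, which is~\eqref{inward}. If $s>0$, $x,y\in[0,\rho(s)]$ and $x_i=\rho_i(s)$, then
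\[
g_i(x,y)\le g_i(\rho(s),y)\le g_i(\rho(s),\rho(s))=f_i(\rho(s))<0,
\]
which is~\eqref{faces}.\hfill$\blacksquare$

\end{document}
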